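# A one-step proof of the decomposition theorem of the integral simplex

Claude

*Autonomous unpublished manuscript*

**Abstract:** At an integer solution of a set partitioning problem with nonzero basic columns, a best normalized direction can be found by using only compatible, or only incompatible, entering variables. This is the decomposition theorem of Rosat, Elhallaoui, Soumis and Lodi. We prove it by comparing an optimal direction with one explicit competitor. The proof does not split or rescale the direction, and it uses neither extreme points nor duality. We then rederive their correspondence between primal cuts and cuts of the complementary problem, and we give a formula for a primal cut that removes a prescribed fractional vertex of that problem.

**Key Words:** Set partitioning, integral simplex, decomposition, primal algorithms, primal cutting planes.

## 1 Introduction

The Set Partitioning Problem, studied by Garfinkel and Nemhauser in 1969 [3], is a standard model in crew scheduling and vehicle routing.

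> **SPP** From a given family of subsets of a finite set, each with a cost, select a cheapest subfamily that covers every element exactly once.

A primal algorithm for SPP moves from one partition to a cheaper one. Its main obstacle is degeneracy, since many simplex pivots leave the solution unchanged. The *Integral Simplex Using Decomposition* (ISUD) of Zaghrouti et al. [9] deals with this by searching for an improving direction in two smaller problems. The first contains the *compatible* columns, which merge blocks of the current partition. The second contains the other, *incompatible*, columns.

Rosat et al. [7, Theorem 1] proved that this separation loses nothing: no direction that mixes the two kinds of columns has a better normalized cost. This note simplifies the proof of that theorem.

Section 2 fixes the notation and discusses the earlier arguments. Section 3 contains the whole proof. Section 4, on which that proof does not depend, treats the accompanying results of [7] on the transfer and existence of cuts. Section 5 concludes.

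## 2 Literature review and contribution statement

### 2.1 Notations

Let $A\in\{0,1\}^{m\times n}$ and $c\in\mathbb R^n$, and let $e$ denote a vector of ones. SPP minimizes $c^Tx$ over
$$\mathcal F=\{x\in\{0,1\}^n \mid Ax=e\}.$$
Its linear relaxation allows $0\le x\le e$. Column $j$ *covers* row $i$ if $A_{ij}=1$, and $\mathcal R_j$ is the set of rows it covers. Index sets used as subscripts select subvectors and submatrices. A minimum over the empty set is $+\infty$.

Fix $x^0\in\mathcal F$, and put $\mathcal P=\{j\mid x^0_j=1\}$ and $\mathcal Z=\{j\mid x^0_j=0\}$. As in [7], the columns of the *working basis* $\mathcal P$ are linearly independent, which here just means that none is zero. The *blocks* $\mathcal R_l$, $l\in\mathcal P$, are thus nonempty and partition the rows.

### 2.2 Earlier approaches to the decomposition

The decomposition comes from the Improved Primal Simplex of Elhallaoui et al. [2] and its integral version [9]; see Gauthier et al. [4] for a survey. Omer et al. [5] established a primal form for linear programs, and Rosat et al. [6] extended the theory of ISUD to other normalization weights. This literature offers three routes to the theorem. We describe them following the account in [7].

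- **Duality.** The approach of [2, 9] goes through dual variables, and so relies on linear programming duality.
- **Convex splitting.** The proof of [7, Theorem 1] splits an optimal direction into a compatible part and a remainder. It rescales each part into a solution of one subproblem, checks that the two scale factors sum to one, and compares costs in the resulting convex combination.
- **Extreme points.** The directions of minimal support are exactly the extreme points of the two subproblems ([7, Remark 4], which refers to [6]). Once this structural fact is proved, the theorem follows from the existence of an optimal basic solution.

### 2.3 Contribution statement

Our argument is closest to convex splitting, but it constructs neither part. It looks at a single compatible variable in an optimal direction and moves slightly *away* from the pivot on that variable. The move is feasible, so the pivot must already be optimal.

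Such a move is classical: it is the *away step* of Wolfe [8], and the conclusion is a primal form of complementary slackness. The pivot vectors $\delta^j$ and the elimination of the basic variables are taken from [7], and what we need about them is proved below. The contribution is the observation that one away step proves the theorem.

In Section 4, the transfer computation is essentially that of [7]. We replace its dimension argument, and its appeal to the existence of a separating hyperplane, by two formulas. The second is a homogeneous version of Dantzig's cut [1].

## 3 The decomposition

### 3.1 Fractional augmentation

The normalized directions at $x^0$ form the set
$$\Delta=\{d\in\mathbb R^n\mid Ad=0,\ e^Td_{\mathcal Z}=1,\ d_{\mathcal Z}\ge0\},$$
and the *Maximum Incoming Mean Augmentation* problem is
$$z^\star_{\rm MIMA}=\min\{c^Td\mid d\in\Delta\}.\tag{MIMA}$$

For each $l\in\mathcal P$, choose a row $i(l)\in\mathcal R_l$. No other column of $\mathcal P$ covers this row, so every $d\in\Delta$ satisfies
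$$d_l=-\sum_{j\in\mathcal Z}A_{i(l)j}\,d_j\in[-1,0].\tag{1}$$
Hence $\Delta$ is compact. The constraint $d_{\mathcal P}\le0$, which [7] includes in the definition of $\Delta$, is also implied by (1), so the two definitions agree.

### 3.2 Compatible variables

**Definition 1** (following [7]) Fix an order of the rows. For each pair of rows that are consecutive within a block, charge column $j$ one unit if it covers exactly one of them, and two units if it covers both but not consecutively. The total charge is its *incompatibility degree*. The *compatible* set $\mathcal C$ consists of the $j\in\mathcal Z$ of degree zero, and the *incompatible* set is $\mathcal I=\mathcal Z\setminus\mathcal C$.

A compatible column covers both or neither of any two consecutive rows of a block. It therefore covers all or none of each block, so $A_{\cdot j}=\sum_{l\in\mathcal P_j}A_{\cdot l}$ for some $\mathcal P_j\subseteq\mathcal P$. Let $\delta^j$ be the vector equal to $1$ at $j$, to $-1$ on $\mathcal P_j$, and to $0$ elsewhere. Then
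$$\delta^j\in\Delta\quad\text{and}\quad\delta^j_{\mathcal I}=0\qquad(j\in\mathcal C).\tag{2}$$

### 3.3 The decomposition theorem

With absent variables written as zeros, the *restricted* and *complementary* problems of [7] are
$$z^\star_{\text{R-MIMA}}=\min\{c^Td\mid d\in\Delta,\ d_{\mathcal I}=0\},\tag{R-MIMA}$$
$$z^\star_{\text{C-MIMA}}=\min\{c^Td\mid d\in\Delta,\ d_{\mathcal C}=0\}.\tag{C-MIMA}$$

**Theorem 1** *For every $x^0\in\mathcal F$ with nonzero basic columns and every $c\in\mathbb R^n$,*
$$z^\star_{\rm MIMA}=\min\{z^\star_{\text{R-MIMA}},\,z^\star_{\text{C-MIMA}}\}.$$

**Proof.** Both subproblems are restrictions of MIMA. This gives "$\le$" and settles the case $\Delta=\emptyset$.

Let $d$ be optimal for MIMA. If $d_{\mathcal C}=0$, then $d$ is feasible for C-MIMA and we are done. Otherwise, take $j\in\mathcal C$ with $d_j>0$ and set
$$d'=d+d_j\,(d-\delta^j).$$
This vector satisfies the equations of $\Delta$, because $d$ and $\delta^j$ do. Its entries in $\mathcal Z$ are $d'_j=d_j^2\ge0$ and $d'_k=(1+d_j)d_k\ge0$ for $k\ne j$. Thus $d'\in\Delta$, and the optimality of $d$ gives $c^T(d-\delta^j)\ge0$. By (2),
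$$z^\star_{\text{R-MIMA}}\le c^T\delta^j\le c^Td=z^\star_{\rm MIMA}.\qquad\square$$

The same step also solves the restricted problem, for which [7] uses a second convex decomposition (Propositions 1 and 3 there).

**Corollary 1** *If $d$ is optimal for MIMA, then so is $\delta^j$ for every $j\in\mathcal C$ with $d_j>0$. Moreover,*
$$z^\star_{\text{R-MIMA}}=\min_{j\in\mathcal C}\Big(c_j-\sum_{l\in\mathcal P_j}c_l\Big).$$

**Proof.** The first claim was shown above. For the second, delete the columns of $\mathcal I$, so that MIMA becomes R-MIMA. If $\mathcal C=\emptyset$, both sides are $+\infty$. Otherwise an optimal $d$ exists and has $d_j>0$ for some $j\in\mathcal C$, so one of the feasible vectors $\delta^j$ is optimal. $\square$

## 4 Cutting planes for the complementary problem

### 4.1 Integral directions

Let $T$ be the $n\times|\mathcal I|$ matrix whose row $l\in\mathcal P$ is $-A_{i(l)\mathcal I}$, whose rows in $\mathcal C$ are zero, and whose rows in $\mathcal I$ form the identity. By (1), the feasible solutions of C-MIMA are the vectors $Ty$ with $y$ in
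$$\bar\Delta=\{y\in\mathbb R^{\mathcal I}\mid ATy=0,\ e^Ty=1,\ y\ge0\}.$$

For $y\in\bar\Delta$, let $r(y)$ be the largest step from $x^0$ along $Ty$ that stays in the linear relaxation. It is finite, and (1) shows that $r(y)\ge1$. Put
$$x(y)=x^0+r(y)\,Ty.$$
The direction $y$ is *integral* if $x(y)\in\mathcal F$, and *fractional* otherwise. The integral directions form the set $\bar\Delta^{int}$.

**Lemma 1** *Every $x\in\mathcal F$ satisfies*
$$x-x^0=Tx_{\mathcal I}+\sum_{j\in\mathcal C}x_j\delta^j,\tag{3}$$
*and $x_{\mathcal I}$ is either zero or a positive multiple of an integral direction.*

**Proof.** In the partition $x$, replace each compatible column by the blocks it covers. The result is $x'=x-\sum_{j\in\mathcal C}x_j\delta^j\in\mathcal F$, with $x'_{\mathcal C}=0$ and $x'_{\mathcal I}=x_{\mathcal I}$. The rows $i(l)$ of $A(x'-x^0)=0$ give $x'-x^0=Tx_{\mathcal I}$, which is (3).

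If $s=e^Tx_{\mathcal I}>0$, then $y=x_{\mathcal I}/s$ lies in $\bar\Delta$. A step of length $s$ along $Ty$ reaches $x'$. This step is maximal, because an increasing variable has reached $1$. Hence $x(y)=x'\in\mathcal F$. $\square$

### 4.2 Transfer of primal cuts

A *primal inequality* is one that is valid for $\mathcal F$ and tight at $x^0$. It can be written as $\alpha^T(x-x^0)\le0$. The *transfer* of an inequality of this form is $\alpha^TTy\le0$.

**Proposition 1**

1. *The inequality $\alpha^T(x-x^0)\le0$ is valid for $\mathcal F$ if and only if its transfer is valid for $\bar\Delta^{int}$ and $\alpha^T\delta^j\le0$ for all $j\in\mathcal C$.*
2. *A direction $y\in\bar\Delta$ violates the transfer if and only if $x(y)$ violates the inequality.*
3. *If $a^Ty\le\beta$ is valid for $\bar\Delta^{int}$, then $(a-\beta e)^Tx_{\mathcal I}\le0$ is a primal inequality. Its transfer is equivalent to $a^Ty\le\beta$ on the hyperplane $e^Ty=1$.*

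**Proof.** We have $\alpha^T(x(y)-x^0)=r(y)\,\alpha^TTy$ with $r(y)>0$. This proves part 2. Since $x^0+\delta^j\in\mathcal F$ for $j\in\mathcal C$, it also proves necessity in part 1. For sufficiency, multiply (3) by $\alpha^T$: by Lemma 1, every term on the right is nonpositive.

For part 3, let $\alpha$ equal $a-\beta e$ on $\mathcal I$ and zero elsewhere. Then $\alpha^T\delta^j=0$ for $j\in\mathcal C$, and $\alpha^TTy=a^Ty-\beta$ whenever $e^Ty=1$. Apply part 1. $\square$

The complementary problem is studied in [7] under the convention $\mathcal C=\emptyset$ (Section 3.1.5 there). The condition on the $\delta^j$ is then void, and Proposition 1 is the correspondence given by Propositions 6–8 of [7].

### 4.3 An explicit primal cut

Suppose that finitely many inequalities valid for $\bar\Delta^{int}$, possibly none, have already been added to $\bar\Delta$. By Proposition 1, they can be written as $a_h^Ty\le0$. Let $y^\star$ be a fractional vertex of the resulting polytope. Add up the slacks of the inequalities that are tight at $y^\star$:
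$$g(y)=\sum_{k\in\mathcal I:\ y^\star_k=0}y_k\;-\sum_{h:\ a_h^Ty^\star=0}a_h^Ty .$$

**Proposition 2** *Let $j\in\mathcal I$ satisfy $y^\star_j>0$. For all sufficiently large $M$,*
$$x_j\le M\,g(x_{\mathcal I})\tag{4}$$
*is a primal inequality violated by $x(y^\star)$. If all $a_h$ are integer vectors, $M=1$ suffices.*

**Proof.** At an integral direction $y$, all the slacks in $g(y)$ are nonnegative. If they all vanished, $y$ would satisfy with equality every constraint that is tight at the vertex $y^\star$. This would force $y=y^\star$, which is impossible because $y^\star$ is fractional. So $g(y)>0$.

By Lemma 1, $g(x_{\mathcal I})>0$ for every $x\in\mathcal F$ with $x_{\mathcal I}\ne0$. There are finitely many such $x$, so $Mg(x_{\mathcal I})\ge1\ge x_j$ holds for all of them when $M$ is large. It holds with $M=1$ if $g$ has integer coefficients.

When $x_{\mathcal I}=0$, and in particular at $x^0$, both sides of (4) vanish. Finally, $x(y^\star)_{\mathcal I}=r(y^\star)y^\star$, so at $x(y^\star)$ the left side is positive and the right side is zero. $\square$

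This proves the existence statement [7, Corollary 2]. If no cut has been added yet and $S$ is the support of $y^\star$, the cut is simply
$$x_j\le\sum_{k\in\mathcal I\setminus S}x_k\qquad(j\in S).$$

## 5 Conclusions

The decomposition theorem of ISUD follows from the feasibility of the single vector $d+d_j(d-\delta^j)$. The same step shows that every compatible variable used by an optimal direction gives an optimal direction on its own.

The transfer and existence of primal cuts follow from Lemma 1 and two explicit formulas. We make no claim about the computational strength of the cut (4), and we have not revisited the clique and odd-cycle separation procedures or the experiments of [7].
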